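# DERIVATIVE VALUES IN RANDOMIZED INTERVAL ITERATION

Claude

*Autonomous unpublished manuscript*

**Abstract.**

If $f'$ is known to lie in $m=[\underline m,\bar m]$, $0<\underline m<\bar m$, the best worst-case convergence factor of a deterministic zero finder is $q=\frac12(1-\underline m/\bar m)$. We show that after $n$ evaluation points a randomized method still has, for some $f$, an error of order $q^n$ with probability at least $2^{-n-1}$. For every $m$, an interval iteration using $f$ and $f'$ attains this probability up to a power of $n$. For methods using $f$ only, we find the best factor for the $p$-th mean of the error in the limit $\bar m/\underline m\to1$. For $1\le p<\infty$ it is asymptotic to $q$, whereas values of $f'$ lower it by a constant factor.

---

Suppose that $f\in C^2$ has a zero $x^*$ in the interval $x$, and that $f'\in m$ throughout $x$. Neumaier [8] makes the secant method globally convergent by combining it with the iteration

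$$x_0:=x,\qquad x_{i+1}:=(t_i-f(t_i)/m)\cap x_i,\qquad t_i\in x_i. \tag{1}$$

Each $x_i$ contains $x^*$, and by (10) and (8) of [8] the radii satisfy

$$\varrho(x_{i+1})\le q\,\varrho(x_i)\ \text{ if $t_i$ is the midpoint of } x_i,\qquad \varrho(x_{i+1})\le|t_i-x^*|\,\varrho(m)/\underline m\ \text{ always.} \tag{2}$$

He observes that Newton's formula could replace the secant formula; this changes the local order but not the global bounds. Indeed, the factor $q$ is optimal for deterministic methods (Gal and Miranker [5]; see also Chernous'ko [3]), and derivative values do not alter this.

Here we ask how far $q$ can be improved if the points are chosen at random, and find that derivative values now make a difference. With them, the probability of an error of the deterministic order can be halved at each step, and no faster decay is possible (Proposition 1, Theorem 1). Without them, and in the limit of narrow $m$, no method improves the midpoint factor for the mean or mean square error (Theorem 2). The latter bound extends to systems. Throughout, arithmetic is exact, cost is the number of evaluation points, and no bound on $f''$ is given. The hard functions depend on $n$, so there is no conflict with superlinear convergence for a fixed $f$.

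After scaling we may take $x=[-1,1]$ and $m=[1-\gamma,1+\gamma]$ with $0<\gamma<1$. With $\kappa:=\bar m/\underline m$ we have

$$q=\frac{\gamma}{1+\gamma}=\frac{\kappa-1}{2\kappa}.$$

A *method* chooses points $t_0,\dots,t_{n-1}$ and a result $\hat x$, each as a measurable function of the earlier answers and a random seed. The function is fixed before the seed is drawn. In the lower bounds, $f$ is given on the whole line and may be evaluated anywhere. In the upper bounds we continue $f$ beyond $x$ by its tangents at $\pm1$, so that an evaluation outside $x$ amounts to one at an endpoint.

For a random variable $Y\ge0$ put $M_p(Y):=(\mathbb EY^p)^{1/p}$ if $0<p<\infty$, and $M_0(Y):=\exp\mathbb E\log Y$. These means increase with $p$, are homogeneous, and satisfy $M_p(Y)=M_p(M_p(Y\mid Z))$. For $p>0$ define

$$Q_p:=\limsup_{n\to\infty}\Big(\inf\ \sup_f\ M_p|\hat x-x^*|\Big)^{1/n}. \tag{3}$$

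The supremum is over all $f$ as above, and the infimum over all methods evaluating $f$ at $n$ points. If both $f$ and $f'$ are evaluated at these points we write $Q_p'$. Clearly $Q'_p\le Q_p\le q$.

We begin with a smooth and finite version of the classical adversary argument.

**PROPOSITION 1.** *For every $n$ there are $2^{n+1}$ functions $f\in C^\infty(\mathbb R)$, with $f'\in m$ and a zero in $x$, with the following property. Every deterministic method which evaluates $f$ and any of its derivatives at $n$ points has $|\hat x-x^*|\ge\frac12q^n$ for one of them. Hence every randomized method of this kind has, for one of them,*

$$P(|\hat x-x^*|\ge\tfrac12q^n)\ge2^{-n-1}. \tag{4}$$

PROOF. Since $q<\frac12$, we can choose $0<a<q$ with $(1-q)a^n\ge\frac12q^n$. Take $\chi\in C^\infty$ with $|\chi'|\le1$, $\chi=1-q$ on $(-\infty,a]$ and $\chi=0$ on $[1,\infty)$. For signs $\sigma_0,\dots,\sigma_n$ put

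$$y(r):=\sum_{j=0}^n\sigma_ja^j\chi(r/a^j).$$

Then $|y'|\le1$ and $y$ is constant near $0$. For $r\ge a^{j+1}$, the value $y(r)$ depends on $\sigma_0,\dots,\sigma_j$ only. The map $u\mapsto u+y(\gamma|u|)$ is smooth with derivative in $m$. Therefore

$$f(u+y(\gamma|u|)):=(1-\gamma^2)u$$

defines a smooth function with $f'\in m$ and zero $x^*=(1-q)\sum\sigma_ja^j\in x$.

For $t=u+y(\gamma|u|)$, the number $r=\gamma|u|$ is the zero of the increasing function $r-\gamma|t-y(r)|$. If $\sigma_j(t-y(a^j))\le0$ then

$$\gamma|t-y(a^{j+1})|\ge\gamma(1-q)a^j=qa^j>a^{j+1}.$$

Thus $r>a^{j+1}$, and near $t$ the function $f$ depends on $\sigma_0,\dots,\sigma_j$ only.

Given a deterministic method, choose $\sigma_0,\dots,\sigma_{n-1}$ in turn so that $\sigma_j(t_j-y(a^j))\le0$. Then $\hat x$ does not depend on $\sigma_n$, while the two possible zeros are $2(1-q)a^n$ apart. This proves the first claim, and averaging over the seed gives (4). ■

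To attain (4) we evaluate at midpoints, but enlarge each enclosure slightly on one side. The derivative decides on which side. Let $0<\theta<1$ be a parameter, and put

$$\omega(t):=\frac{\bar m-f'(t)}{\bar m-\underline m}\in[0,1].$$

**Padded midpoint method** (valid if $f'\in m$ and $x^*\in x$):

Choose $t_0$ uniformly in $x$, and put $\ell_0:=2$, $x_0:=[t_0-2,t_0+2]$.
For $i=0,1,2,\dots$ do:

1. $z:=(t_i-f(t_i)/m)\cap x_i$. If $z$ is a point then stop; it is the zero.
2. $\ell_{i+1}:=q\theta^{k_i}\ell_i$, where the integer $k_i$ is determined by $\theta\ell_{i+1}<\varrho(z)\le\ell_{i+1}$.
3. If $|f(t_i)|>\underline m\ell_i$ then select the endpoint of $z$ farther from $t_i$. Otherwise select the nearer endpoint with probability $\omega(t_i)$ and the farther one with probability $1-\omega(t_i)$.
4. Let $x_{i+1}$ be the interval of radius $\ell_{i+1}$ which contains $z$ and shares the selected endpoint, and let $t_{i+1}$ be its midpoint.

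By (2) we have $k_i\ge0$. We call $k_i$ the *drop* of the step. The step is *clipped* if $|f(t_i)|>\underline m\ell_i$, and its *side* is the sign of $t_i-x^*$. The point of the rule is that no $f$ can concentrate the distribution of the next midpoint by more than the factor $1/(2q)$, although the intervals shrink by the factor $q$.

**PROPOSITION 2.** *Fix $f$, a side, $\ell>0$ and $k\ge0$, and put $\ell':=q\theta^k\ell$. Let $T$ be the set of $t$ on this side, $|t-x^*|\le\ell$, for which the step from $[t-\ell,t+\ell]$ has drop $k$. Denote the next midpoint by $t'$.*

(a) *The step carries Lebesgue measure on $T$ into a measure with density at most $1/(2q)$. The clipped steps alone contribute density at most $1$.*

(b) *The points $t'$ arising from unclipped steps lie in an interval of radius $(1-\theta)\ell'$. If $k=0$ then all points $t'$ lie in an interval of radius $(1+\kappa)(1-\theta)\ell'$.*

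(c) *If $k=0$ then $|t-x^*|>\theta\ell/\kappa$ for all $t\in T$.*

PROOF. By symmetry let $t>x^*$. Put

$$v(t):=f(t)/\underline m,\qquad\alpha(t):=t-v(t),\qquad\beta(t):=t-v(t)/\kappa.$$

Then $z(t)=[\max(\alpha(t),t-\ell),\beta(t)]$, and

$$1\le v'\le\kappa,\qquad \beta'=2q\,\omega,\qquad\alpha'=-(\kappa-1)(1-\omega).$$

There are three branches:

- (I) $t'=\beta(t)-\ell'$, with probability $\omega(t)$, if $v(t)\le\ell$;
- (II) $t'=\alpha(t)+\ell'$, with probability $1-\omega(t)$, if $v(t)\le\ell$;
- (III) $t'=t-\ell+\ell'$, if $v(t)>\ell$.

Each branch is monotone. By substitution, they produce densities at most $1/(2q)$, $1/(\kappa-1)$ and $1$, respectively. The last two numbers add up to $1/(2q)$. So (a) follows if the image of (I) lies weakly to the left of the images of (II) and (III), that is, if

$$\beta(s)-\min z(t)\le2\ell'\qquad\text{for } s,t\in T \text{ with } v(s)\le\ell.$$

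For $s\le t$ the left side is at most $2\varrho(z(t))$, since $\beta$ is nondecreasing. For $s>t$ we have $\min z(t)\ge\alpha(t)\ge\alpha(s)$, so it is at most $2\varrho(z(s))$. Both radii are at most $\ell'$, which proves (a).

The intervals $[\alpha(t),\beta(t)]$ grow with $t$ and have radius $qv(t)$. After an unclipped step, $[t'-\ell',t'+\ell']$ therefore contains the member of this family with radius $\theta\ell'$. This gives the first part of (b).

Now let $k=0$. The inequality $2\varrho(z)=\min(v,\ell)-v/\kappa>2q\theta\ell$ means that

$$\theta\ell<v(t)<\theta\ell+\kappa(1-\theta)\ell.$$

As $v(t)\le\kappa(t-x^*)$, this proves (c). It also shows that $T$ has diameter at most $\kappa(1-\theta)\ell$, so $\beta$ varies on $T$ by at most $2\kappa(1-\theta)\ell'$. In every branch

$$0\le t'-(\beta(t)-\ell')\le2\ell'-2\varrho(z)<2(1-\theta)\ell',$$

and the second part of (b) follows. ■

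**THEOREM 1.** *For every outcome, the padded midpoint method gives $x^*\in x_n$ and $\varrho(x_n)\le2q^n$. If $\theta=(\kappa^2+\kappa)/(\kappa^2+\kappa+1)$ then, for every $f$, $n\ge1$ and $0<\varepsilon\le\frac12$,*

$$P(\varrho(x_n)\ge\varepsilon q^n)\le4e^4(n+1)^J\,2^{-n},\qquad J:=\frac{\log(2/\varepsilon)}{\log(1/\theta)}. \tag{5}$$

*Thus the base $2$ in* (4) *is exact for every $m$. With the same $\theta$, and for all $p>0$,*

$$\frac12\le\Big(\frac{Q_p'}q\Big)^p\le\frac12+\frac{2\theta^{p+1}}{1-\theta^{p+1}}. \tag{6}$$

*Moreover,*

$$\limsup_{\gamma\to0}\Big(\frac{Q_p'}q\Big)^p\le\frac12\cdot\frac{2^{p+1}+1}{2^{p+1}-1}. \tag{7}$$

PROOF. We have $x^*\in z\subseteq x_{i+1}$ and $\ell_n=2q^n\theta^K$, where $K:=k_0+\dots+k_{n-1}$. This gives the first claim.

Call the list of sides and drops of the first $i$ steps their *history*; it determines $\ell_i$. By Proposition 2(a) and induction, the distribution of $t_i$, restricted to the event that a given history occurs, has density at most $\frac12(2q)^{-i}$. In particular the method stops with probability zero, since stopping requires $|t_i-x^*|\in\{0,\ell_i\}$. Because $|t_n-x^*|\le\ell_n$, a history of length $n$ has probability at most

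$$2\ell_n\cdot\tfrac12(2q)^{-n}=2^{1-n}\theta^K. \tag{8}$$

We now count histories. The stated $\theta$ satisfies $(1+\kappa)(1-\theta)=\theta/\kappa$. Suppose that $k_{i-1}=k_i=0$. By Proposition 2(b), the history before step $i$ confines $t_i$ to an interval of radius $\theta\ell_i/\kappa$. By (c), only one side is then possible in step $i$. Consequently, a sequence of drops with $j$ nonzero terms belongs to at most $2\cdot4^j$ possible histories. With $\delta:=\theta^{p+1}/(1-\theta^{p+1})$, summation over all sequences of drops gives

$$\mathbb E\,\theta^{pK}\le4\cdot2^{-n}(1+4\delta)^n. \tag{9}$$

Taking $\hat x=t_n$ yields the upper bound in (6); the lower bound follows from (4). For (5), choose $p$ so that $\theta^p=1/(n+1)$. Then $\delta\le1/n$ and $(2/\varepsilon)^p=(n+1)^J$, and Markov's inequality applied to (9) gives the result.

To obtain (7) we use instead $\theta=\kappa/(\kappa+1)$, so that $1-\theta=\theta/\kappa$. We also record in the history which steps are clipped. By Proposition 2(a), each clipped step multiplies the bound (8) by $2q$. By (b) and (c), the side of step $i\ge1$ is determined unless $k_i>0$ or step $i-1$ is clipped. Each nonzero drop and each clipped step therefore at most doubles the number of possible lists of sides. Hence

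$$\mathbb E\,\theta^{pK}\le4\cdot2^{-n}(1+2\delta)^n(1+4q)^n.$$

As $\gamma\to0$ we have $q\to0$ and $\delta\to1/(2^{p+1}-1)$, which proves (7). ■

By (6), $(Q_p'/q)^p\to\frac12$ as $p\to\infty$. Since $Q'_p$ increases with $p$, it follows that $Q'_p<q$ for every $m$ and every finite $p$. The right side of (7) is less than $1$ for all $p\ge1$.

We turn to methods which see function values only. The functions of Proposition 1 are now too easy, since a value at a slightly displaced point reveals the slope there. We need a random function which hides its slope at every point a method may choose.

The construction works in $\mathbb R^d$ with any norm, for maps $f$ which have a zero in the unit ball and for which $t\mapsto t-f(t)$ has Lipschitz constant $\gamma$. Fix $p\ge0$, and suppose that some random vector $\zeta_*$ in the unit ball satisfies

$$M_p\|t-\zeta_*\|\ge c_*>0\qquad\text{for all }t\in\mathbb R^d. \tag{10}$$

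Taking $t=0$ shows that $c_*\le1$. Let $0<c<c_1<c_2<c_3<c_*$. Choose an independent random vector $V$ with a continuous density supported in the unit ball. For small $\eta>0$, the law $\nu$ of $(\zeta_*+\eta V)/(1+\eta)$ also has such a density, and it satisfies (10) with $c_3$ in place of $c_*$.

Let $1=r_0>r_1>\cdots$ have independent ratios $r_{j+1}/r_j$, each with distribution function $r^\lambda$ on $(0,1)$, where $\lambda>0$. Independently, let $\zeta_0,\zeta_1,\dots$ be independent with law $\nu$. Define

$$\zeta(r):=\zeta_j\ \ (r_{j+1}<r\le r_j),\qquad y(r):=\int_{\min(r,1)}^1\zeta(u)\,du,\qquad x^*:=y(0).$$

In the time $\log(1/r)$, the direction $\zeta(r)$ is a Markov process which is redrawn from $\nu$ at rate $\lambda$.

We have $x^*=(1-r_1)\zeta_0+r_1\xi$, where $\xi$ is a copy of $x^*$ independent of $(r_1,\zeta_0)$. Since $M_p(1-r_1)\to1$ as $\lambda\to0$, we may fix $\lambda$ with $c_3M_p(1-r_1)\ge c_2$. Put $w:=M_p(r_1)\in(0,1)$. Conditioning first on $(r_1,\xi)$ and then on $(r_1,\zeta_0)$ gives, for all $t$,

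$$M_p\|t-x^*\|\ge c_2,\qquad M_p(\|t-x^*\|\mid\zeta_0)\ge c_2w. \tag{11}$$

The path $y$ has Lipschitz constant $1$, so $r-q\|t-y(r)\|$ increases strictly with $r\ge0$. We can therefore define $R(t)\ge0$ and $f(t)$ by

$$R(t)=q\|t-y(R(t))\|,\qquad f(t):=t-y(R(t)). \tag{12}$$

Then $R$, and hence $t-f(t)$, has Lipschitz constant $q/(1-q)=\gamma$, and $f(x^*)=0$. From $\|y(r)-x^*\|\le r$ we obtain

$$R(t)\ge q_1\|t-x^*\|,\qquad q_1:=\frac q{1+q}. \tag{13}$$

The next proposition says that a value of $f$ tells almost nothing about the direction in which the path continues.

**PROPOSITION 3.** *Fix $A>0$, and let $\zeta_0$ have any law in the unit ball, independently of the other variables. For $\|t\|\le A$ put $Y:=y(R(t))$ and $Z:=\zeta(R(t))$. The expected total variation distance between $\nu$ and the conditional law of $Z$ given $Y$ tends to $0$ as $\gamma\to0$, uniformly in $t$ and in the law of $\zeta_0$.*

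PROOF. Condition on the sequence $(r_j)$, and let $k$ be the last index with $r_k\ge(A+1)q$. As $\gamma\to0$ we have $k\to\infty$ and $r_k\to0$, so assume $k\ge2$. Condition also on all $\zeta_j$ with $j<k$, $j\ne1$.

The vector $U:=y(r_k)$ now has a density $g$ which is a translate of the continuous, compactly supported density of $(r_1-r_2)\zeta_1$. It is independent of the tail $\Xi:=(\zeta_k,\zeta_{k+1},\dots)$. The function

$$h(r):=y(\min(r,r_k))-y(r_k)$$

depends on $\Xi$ only, has Lipschitz constant $1$, and satisfies $\|h\|\le r_k$. Since $R(t)=q\|t-Y\|\le r_k$, we have

$$U=\Psi(Y),\qquad\Psi(u):=u-h(q\|t-u\|).$$

The map $\Psi$ differs from the identity by a map with Lipschitz constant $q$. It is thus a bi-Lipschitz bijection, with $(1-q)^d\le|\det\Psi'|\le(1+q)^d$ almost everywhere.

Given $\Xi$, the vector $Y$ has density $g(\Psi)|\det\Psi'|$. Since $\Psi$ moves points by at most $r_k$, the $L^1$ distance of this density from $g$ tends to $0$, uniformly in $\Xi$, $t$ and the conditioned directions. Hence the laws of $(Y,\Xi)$ and $(U,\Xi)$ differ in total variation by at most a number $\Delta\le1$ which depends only on $\gamma$ and $(r_j)$ and tends to $0$ with $\gamma$. (Put $\Delta:=1$ if $k<2$.)

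Apply to both pairs the map

$$(u,\Xi)\mapsto\big(u,\ \zeta(\min(r_k,q\|t-u\|))\big).$$

The first pair becomes $(Y,Z)$. The second acquires the law $g\otimes\nu$, because $U$ is independent of $\Xi$ and merely selects one of its terms.

After removing the conditioning, the law of $(Y,Z)$ is within $\mathbb E\Delta$ of a product measure with second factor $\nu$. It is therefore within $2\mathbb E\Delta$ of the product of the law of $Y$ with $\nu$. This last distance is the quantity in the statement, and $\mathbb E\Delta\to0$ by dominated convergence. ■

**PROPOSITION 4.** *Assume* (10) *and let $0<c<c_*$. There are $\gamma_0,C>0$ such that, for all $\gamma\le\gamma_0$ and all $n$, every method using $n$ values of the random function* (12) *satisfies*

$$M_p\|\hat x-x^*\|\ge C(c\gamma)^n,$$

*where the mean is taken over the function and the seed.*

PROOF. We may assume $\|\hat x\|\le2$, since otherwise $0$ is a better result, and we may fix the seed. Let $\mathcal H_i$ be the $\sigma$-field generated by the first $i$ answers, and put

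$$R_0:=1,\qquad R_{i+1}:=\min(R_i,R(t_i)).$$

By (12), $R(t)=q\|f(t)\|$, so $R_i$ and $y(R_i)$ are $\mathcal H_i$-measurable.

The number $R_{i+1}$ is the largest $r\le R_i$ with $r\le q\|t_i-y(r)\|$. By induction, $\log(1/R_i)$ is a stopping time, and the first $i$ answers depend only on the path up to this time. By the strong Markov property, given $\mathcal H_i$, the rescaled path

$$u\mapsto\frac{y(uR_i)-y(R_i)}{R_i},\qquad0\le u\le1,$$

is distributed like the original one, except that its first direction $\zeta(R_i)$ has some conditional law $\nu_i$. Its endpoint $\xi_i:=(x^*-y(R_i))/R_i$ has no atoms, so $R_{i+1}>0$ almost surely and the induction continues.

Let $\varepsilon>0$ be a constant to be fixed below. Put $W_i:=1$ if $\nu_i$ is within $\varepsilon$ of $\nu$ in total variation, and $W_i:=w$ otherwise. We claim that for small $\gamma$,

$$M_p(W_{i+1}R_{i+1}\mid\mathcal H_i)\ge c_1q_1W_iR_i. \tag{14}$$

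Set $A:=1+1/w$ and $\tau:=(t_i-y(R_i))/R_i$, and assume $qA\le1$.

If $\|\tau\|>A$ then $\|t_i-x^*\|\ge R_i/w$. By (13) and $q_1\le w$ we get $R_{i+1}\ge q_1R_i/w$. Since $W_{i+1}\ge w$, this gives (14).

Now let $\|\tau\|\le A$. Then $R_{i+1}=R(t_i)\ge q_1R_i\|\tau-\xi_i\|$. Proposition 3 applies to the rescaled path, and with Markov's inequality it gives $P(W_{i+1}\ne1\mid\mathcal H_i)\le\varepsilon$ for all sufficiently small $\gamma$. The threshold for $\gamma$ depends neither on $i$ nor on the method.

Write $\varphi(u):=u^p$ if $p>0$, and $\varphi(u):=\log u$ if $p=0$. Choose a constant $B$ with

$$B\ge\varphi(A+1)-\varphi(c_2w),\qquad B\ge\varphi(u)-\varphi(wu)\quad(0<u\le A+1).$$

By (11), the expectation of $\varphi(\|\tau-\xi_i\|)$ given $\mathcal H_i$ and the first direction lies between $\varphi(c_2w)$ and $\varphi(A+1)$. Its average with respect to $\nu$ is at least $\varphi(c_2)$. Its average with respect to $\nu_i$ is therefore at least $\varphi(c_2W_i)-B\varepsilon$, and

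$$\mathbb E\big(\varphi(W_{i+1}\|\tau-\xi_i\|)\mid\mathcal H_i\big)\ge\varphi(c_2W_i)-2B\varepsilon.$$

Fix $\varepsilon$ so small that the right side is at least $\varphi(c_1W_i)$ for both values of $W_i$. This proves (14).

Since $W_0R_0=1$, (11) and (14) give

$$M_p\|\hat x-x^*\|\ge c_2w\,M_p(R_n)\ge c_2w\,(c_1q_1)^n.$$

Finally, $c_1q_1=c_1\gamma/(1+2\gamma)\ge c\gamma$ for small $\gamma$. ■

**THEOREM 2.** *For scalar equations and methods using function values only,*

$$\lim_{\gamma\to0}\frac{Q_p}{q}=c_p:=\begin{cases}\Big(\Gamma\big(\tfrac{1+p}2\big)\,\Gamma\big(1-\tfrac p2\big)\big/\sqrt\pi\Big)^{1/p}&\text{if }0<p<1,\\[4pt] 1&\text{if }1\le p<\infty.\end{cases}$$

*The limit is attained by the iteration* (1), *with $t_i$ the midpoint if $p\ge1$, and with $t_i$ drawn from a fixed symmetric beta distribution on $x_i$ if $p<1$.*

PROOF. For $p\ge1$ the upper bound is (2), and a fair sign $\zeta_*=\pm1$ satisfies (10) with $c_*=1$.

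For $0<p<1$ we use the identity of Pólya and Szegő [9],

$$\int_{-1}^1|s-u|^p(1-u^2)^{-(1+p)/2}\,du=\Gamma\big(\tfrac{1+p}2\big)\Gamma\big(\tfrac{1-p}2\big)\qquad(|s|\le1).$$

Let $\zeta_*$ have density proportional to $(1-u^2)^{-(1+p)/2}$. The normalizing integral is $\sqrt\pi\,\Gamma(\frac{1-p}2)/\Gamma(1-\frac p2)$, so $M_p|s-\zeta_*|=c_p$ for $|s|\le1$. The mean is larger for $|s|>1$, and (10) holds with $c_*=c_p$. If $t_i$ is drawn from this law, transferred to $x_i$, then (2) gives

$$M_p\,\varrho(x_n)\le\Big(\frac{c_p\gamma}{1-\gamma}\Big)^n.$$

As $q/\gamma\to1$, the upper bound follows.

For the lower bound, let $c<c_p$ and apply Proposition 4 with some $\gamma'<\gamma\le\gamma_0$. For a given method we obtain a function (12) on which the error has $p$-th mean at least $C(c\gamma')^n$. It remains to make this function smooth.

It is piecewise linear, its corners accumulate only at $x^*$, and its slopes lie in $[1-\gamma',1+\gamma']$. Replace it by chords on $[x^*-1/k,x^*]$ and $[x^*,x^*+1/k]$. Round the finitely many corners within disjoint neighbourhoods of radius $\eta<1/k$, keeping the value at each corner. This can be done by mollifying at scale $\eta^2$ and adding bumps of height $O(\eta^2)$ and width $\eta$; for small $\eta$ the slopes stay in $m$.

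We obtain $f_k\in C^\infty$ with zero $x^*$, such that for each fixed $t$ we have $f_k(t)=f(t)$ for all large $k$. For each seed, the runs on $f_k$ and $f$ therefore coincide for large $k$. By Fatou's lemma the supremum in (3) is at least $C(c\gamma')^n$. Letting $\gamma'\to\gamma$ gives $Q_p\ge c\gamma$. ■

For example, in the limit of narrow $m$ the best factor for the root mean square error is $q$ without derivative values. With them it lies between $0.707q$ and $0.802q$, by (6) and (7). In this limit neither randomization nor derivative values help alone, but together they do.

**REMARK 1.** For $p=0$ the arcsine law satisfies $M_0|s-\zeta_*|=\frac12$ on $[-1,1]$. Proposition 4 and (2) then show that the best factor for the geometric mean of the error is $(\frac12+o(1))q$ as $\gamma\to0$, on the class of functions whose difference quotients lie in $m$.

**REMARK 2.** Concerning the extension to systems announced in [8], let $d\ge2$ and use the maximum norm or the Euclidean norm. Then (10) holds with $c_*=1$ for all $p\ge0$. By Proposition 4, the factor $\gamma$ of the plain iteration $t\mapsto t-f(t)$ is therefore asymptotically optimal as $\gamma\to0$, in every mean, among randomized methods using function values on the Lipschitz class above.

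To verify (10) it suffices to take $p=0$ and, by projection, $d=2$ and $\|t\|\le1$. Let $\zeta_*$ be uniform on the boundary of the unit ball. For the circle, $\mathbb E\log\|t-\zeta_*\|=0$ by the mean value property. For the square, let $t=(a,b)$ with $0\le b\le a<1$; the remaining cases follow by symmetry and continuity. The axis-parallel lines through $t$ cut the square into four rectangles. One with sides $u\ge v$ contributes $(u+v)\log u-(u-v)$ to the boundary integral. Hence

$$8\,\mathbb E\log\|t-\zeta_*\|=2\big[(2+a)\log(1+a)-2a\big]+2\big[\log(1+b)+(1-b)\log(1-b)\big]-(a-b)\log(1-b^2).$$

Both brackets vanish at $0$ and have nonnegative derivatives, and the last term contributes a nonnegative amount.

The closest earlier result is due to Altschuler and Parrilo [1]. They show that steps $t\mapsto t-f(t)/\mu$, with $\mu$ drawn from the arcsine law on $m$, converge with the factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$, which is asymptotic to $q/2$. The upper bound in Remark 1 is thus essentially theirs, and the upper bound in Theorem 2 carries their equalization argument over to other means. Their one-dimensional lower bounds concern step size schedules, whereas Proposition 4 covers all methods using function values. Its use of a random function is the standard device of Bakhvalov and Yao.

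Jang and Ryu [6] show that derivatives do not accelerate deterministic fixed point methods in high dimension. Chewi, Bubeck and Salim [4] show that randomization helps in finding stationary points on the line, while Bouthat, Luneau and Petitclerc [2] find that random cuts do not improve bisection. That a derivative at a random point carries information about increments, without any bound on curvature, is familiar in nonsmooth optimization [7].

The exact values of $Q_p$ and $Q'_p$ for fixed $m$ remain undetermined. So does the limit of $Q'_p/q$ as $\gamma\to0$ for finite $p$, where (6) and (7) leave a gap that decreases exponentially in $p$.
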